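# Bandit Tensor PCA: Minimax Regret at Every Order, Rank and Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each of $T$ rounds, an adaptive adversary hides a vector $x_t$ in the unit ball of $\mathbb R^d$. A learner plays a unit vector $w_t$ and sees only its reward $\langle w_t,x_t\rangle^p$. For $p=1$, regret $\tilde O(\sqrt{dT})$ is classical. Blanchard, Ostrovskii and Saha (2026) obtained the same rate for $p=2$, which is rank-one Bandit PCA. We ask whether the rate survives at higher orders, where the available bound was $\tilde O(\sqrt{d^{p+1}T})$. For every fixed $p\ge3$, with rewards of either sign allowed when $p$ is even, we show that the minimax regret is
$$\min\big\{T,\ \sqrt{dT}+T^{2/3},\ \sqrt{d^{p+1}T}\big\}$$
up to powers of $\log T$. Thus the linear rate persists until $T\approx d^3$, and a dimension-free phase then lasts until $T\approx d^{3p+3}$. We also determine the regret for gain tensors of every rank. The upper bound shrinks a posterior sample in a way that barely changes any reward, and spends the released probability on exploration. The lower bound uses a transportation inequality to make a fixed hidden direction look freshly drawn in every round.

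## 1 Introduction

A linear bandit over a space of dimension $D$ generally pays a factor $\sqrt D$ for estimating its gains. Bandit PCA, introduced by Kotłowski and Neu [KN19], is a linear bandit over a space of dimension about $d^2$. Yet Blanchard, Ostrovskii and Saha [BOS26] showed that its regret for rank-one gains is $\tilde O(\sqrt{dT})$, the same as for linear rewards on the ball [BCK12]. Passing from $\langle w,x\rangle$ to $\langle w,x\rangle^2$ therefore costs nothing. This paper asks what it costs to pass to $\langle w,x\rangle^p$.

**Bandit tensor PCA game.** Fix an order $p\ge3$. In round $t$, the adversary chooses a form
$$G_t(w)=\sum_{i\le r}\pm\langle x_{t,i},w\rangle^p,\qquad \|x_{t,i}\|\le1,\qquad \max_{\|w\|=1}|G_t(w)|\le1 .$$
The learner chooses $w_t\in S^{d-1}$ and observes $G_t(w_t)$ without additional noise. It competes with the best fixed unit vector. Taking $p=2$ and only plus signs gives the rank-$r$ game of [BOS26].

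**Rank-one case: projection pursuit.** For $r=1$, the learner sees one projection of each data point and seeks the direction of largest $p$-th moment. The cases $p=3,4$ are online versions of skewness and kurtosis maximization. For odd $p$ the signs are redundant, so the reward is simply $\langle w_t,x_t\rangle^p$.

**Prior work and challenges.** Exponential weights on a net gives regret $\tilde O(\sqrt{d^{p+1}T})$ at any rank [BCK12]. We know of no better adversarial guarantee for $p\ge3$. Earlier work on phase retrieval and tensor bandits [LH21, HHK+21, SSS23] concerns a fixed tensor observed in additive noise. In that model, Huang et al. [HHK+21] obtain regret of order $\sqrt{d^pT}$ at rank one, and they leave the adversarial setting open. In our game all fluctuations come from the changing low-rank gain, so their size depends on where the learner plays.

The algorithm of [BOS26] explores uniformly in eigenspaces while reproducing a prescribed second moment. For $p\ge3$, a prescribed $p$-th moment can pin the action to a set on which every observation is very noisy. We show that this obstruction is real, and compute its price.

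| Setting | Upper bound | Lower bound | Reference |
|---|---|---|---|
| $p=2$, positive semidefinite | $r\sqrt{dT}$ | $r\sqrt{dT}$ | [BOS26] |
| $p\ge3$, as a linear bandit | $\sqrt{d^{p+1}T}$ | – | [BCK12] |
| $p\ge3$ | $\min\{r\sqrt{dT}+rT^{2/3},\sqrt{d^{p+1}T}\}$ | matching | **This work** |

*Table 1: Rates for rank $r\le d$, omitting logarithms and the cap at $T$.*

**Our contributions.** Throughout, $c,C,d_0>0$ depend only on $p$. For any integer $r\ge1$, put
$$r_1=\min\{r,d\},\qquad r_2=\min\{r,d^{\lfloor p/2\rfloor}\},$$
$$\Psi(d,r,T)=\min\Big\{T,\ \ r_2\sqrt{dT}+(r_1r_2^2T^2)^{1/3},\ \ \sqrt{d^{p+1}T}\Big\}.$$

**Theorem 1.** *For all $d,r,T$, some learner guarantees $\mathrm{Reg}_T\le C\,\Psi(d,r,T)\log^{3/2}(eT)$. This holds even if the rank constraint is relaxed to $\|G_t\|_*\le r$.*

**Theorem 2.** *For all $d\ge d_0$, all $r,T$ and every learner, some adaptive rank-$r$ adversary forces $\mathrm{Reg}_T\ge c\,\Psi(d,r,T)/\log^p(eT)$.*

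For $r\le d$ and $T\ge r^2d$, there are three phases:

| Horizon | $T\le d^3$ | $d^3\le T\le d^{3p+3}/r^6$ | $T\ge d^{3p+3}/r^6$ |
|---|---|---|---|
| Regret | $r\sqrt{dT}$ | $rT^{2/3}$ | $\sqrt{d^{p+1}T}$ |

In the first phase the order has no effect on the rate, and at rank one Theorem 1 improves the previous bound by $d^{p/2}$. In the second phase the dimension has no effect. In the third, noiseless rank-one gains are as hard as arbitrary bounded forms.

For even $p$, Theorem 2 uses both signs. The matrix rate also fails without them.

**Theorem 3.** *Let $p\ge4$ be even and $d\ge d_0$, and restrict the gains to $\langle w,x_t\rangle^p$ with $\|x_t\|\le1$. For $T\le d^3$, the minimax regret is $\min\{T,\sqrt{dT}\}$ up to powers of $\log(eT)$. For $T\ge d^{7p/2+1}$, it is at least $c\sqrt{d^{p/2+1}T}/\log^p(eT)$.*

Consequently, the rewards $\langle w,x_t\rangle^p$ admit regret $\tilde O(\sqrt{dT})$ at all horizons if and only if $p\le2$. The proofs have three ingredients.

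1. **Exploration by shrinkage.** We contract a posterior sample along directions on which its $p$-th moment tensor is small. This releases exploration probability in proportion to the squared Gaussian width of the posterior. Exploring with the mass left over by a short vector comes from the algorithm for the ball in [BCK12].
2. **Chaining with a logarithmic potential.** We bound the information needed in a round by the same width, so the two cancel. The framework is the information ratio [RV16] with minimax duality [BDKP15, LS19]. Chained information bounds appear in [AAV18, ZTL22] and, for bandits, in [GROS24].
3. **Re-randomizing the hidden direction.** The adversary of [BOS26] withdraws the reward from directions the learner has discovered. Ours achieves a similar effect through Marton's coupling [Mar86]. We combine it with Shamir's idea [Sha15] of making good actions use a noisy coordinate. Here the shape of the mean reward enforces this, whereas in [Sha15] the action set does.

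## 2 Problem statement

**Notation.** We identify a symmetric tensor $G$ with the form $G(w)=\langle G,w^{\otimes p}\rangle$. Its Frobenius norm is $\|G\|_F$, and
$$\|G\|_{\rm op}=\max_{\|w\|=1}|G(w)|,\qquad \|G\|_*=\inf\Big\{\sum_i|c_i|:\ G=\sum_ic_ix_i^{\otimes p},\ \|x_i\|=1\Big\}.$$
We call $G$ *admissible* if $\|G\|_{\rm op}\le1$ and $\|G\|_*\le r$. This convex class contains all rank-$r$ gains. We write $I(\cdot\,;\cdot)$ for mutual information, and $\lesssim,\asymp$ for comparisons up to constants depending on $p$. The standard facts (F1)–(F6) are stated in Appendix C.

**Protocol.** Both players may randomize. In round $t$:

1. The adversary picks $G_t$, knowing $w_1,\dots,w_{t-1}$.
2. The learner picks $w_t\in S^{d-1}$, knowing only its earlier actions and rewards.
3. The learner observes $\ell_t=G_t(w_t)$.

As in [KN19, BOS26], performance is measured by the pseudo-regret
$$\mathrm{Reg}_T=\max_{u\in S^{d-1}}\mathbb E\sum_{t\le T}\big(G_t(u)-G_t(w_t)\big).$$

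## 3 Near-optimal strategy for bandit tensor PCA

### 3.1 Strategy construction

By minimax duality, it suffices to play well against a known prior on pairs consisting of a comparator $u$ and an adversary. The resulting learner is not computationally efficient.

For a law $q$ on the sphere, let $W=\mathbb E_q[uu^\top]$ and define its *width* $\omega=\operatorname{tr}W^{1/2}\in[1,\sqrt d]$. To *explore* means to draw $g\sim\mathcal N(0,I_d)$ and play $g/\|g\|$.

> **Algorithm 1: Shrunken posterior sampling**, with parameter $\eta\in(0,1]$.
>
> In each round, let $q$ be the posterior of $u$, and set $\gamma=\eta\omega^2/(2d)$.
>
> 1. If $r\ge d$, explore with probability $\gamma$, and otherwise play a sample from $q$.
> 2. If $r<d$, form the $d\times d^{p-1}$ matrix $K=\mathbb E_q[u\,(u^{\otimes(p-1)})^\top]$. Set
> $$N=(KK^\top)^{1/2},\quad A=\tfrac\eta d\big(N+\tfrac\eta dI\big)^{-1},\quad B=I-A,\quad \gamma'=1-\mathbb E_q\|Bu\|^p .$$
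> Draw $u'\sim q$. With probability $1-\gamma/\gamma'$, play $u'$. Otherwise, play $Bu'/\|Bu'\|$ with probability $\|Bu'\|^p$, and explore with the remaining probability.

### 3.2 Proof sketch of Theorem 1

Let $\mathbb E_t$ and $I_t$ be conditional on the learner's history before round $t$. Let $q_t$ be the posterior, $\pi_t$ the law of the action, and $\bar G_t=\mathbb E_tG_t$. The conditional regret in round $t$ equals
$$\big(\mathbb E_{q_t}\bar G_t-\mathbb E_{\pi_t}\bar G_t\big)+\mathbb E_t\langle G_t-\bar G_t,u^{\otimes p}\rangle. \tag{1}$$

**Step 1: The price of exploration.** The first term of (1) is controlled by the following lemma.

**Lemma 4.** *Algorithm 1 is well defined and explores with probability exactly $\gamma$. For every admissible $G$, its action law $\pi$ satisfies $\mathbb E_qG-\mathbb E_\pi G\le(p+1)\eta r_1/d$.*

**Step 2: The value of exploration.** A uniformly random action estimates each unit-norm linear functional of $G_t$ with variance $O(r_2^2)$, whatever the dimension (Lemma 7).

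**Step 3: Chaining.** We reveal $u$ gradually through Gaussian noise. At each noise level, the remaining error times the available information is $O(\omega^2)$ (Lemma 8). Since $\omega^2/\gamma=2d/\eta$, the second term of (1) sums to $\tilde O(r_2\sqrt{dT/\eta})$. Optimizing $\eta$ gives the middle expression in $\Psi$.

## 4 Lower bound for bandit tensor PCA

### 4.1 Adaptive adversary construction

Let $\mathcal V=\{\pm n^{-1/2}\}^n$. Fix laws $(P_v)_{v\in\mathcal V}$ on gain tensors, with means $f_v$, and comparators $u(v)\in S^{d-1}$.

> **Algorithm 2: Re-randomizing adversary.**
>
> Draw $v$ uniformly from $\mathcal V$. In round $t$:
>
> 1. Compute the conditional law $q_t$ of $v$ given $H_{t-1}=(w_s,\ell_s)_{s<t}$.
> 2. Take the coupling (F3) of $q_t$ with the uniform law. Draw $\tilde v_t$ from it, conditionally on the first coordinate being $v$.
> 3. Draw $G_t\sim P_{\tilde v_t}$.

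To the learner, $\tilde v_t$ is exactly uniform. It nevertheless stays close to $v$ until the learner has gathered order $n$ nats of information. Write $\mathcal I(w)=I(v;G(w))$ for uniform $v$ and $G\sim P_v$.

**Lemma 5.** *Suppose that $\varepsilon>0$, $\alpha,\beta\ge0$, $f^*\in\mathbb R$ and a bounded function $\Delta\ge0$ satisfy, for all $w,v,v'$,*

- *(A) $\mathbb E_vf_v(w)\le f^*-\Delta(w)+\varepsilon/2$;*
- *(B) $f_{v'}(u(v))\ge f^*+\varepsilon\big(1-p(1-\langle v,v'\rangle)\big)$;*
- *(C) $\mathcal I(w)\le\alpha+\beta\Delta(w)$.*

*If $\alpha T\le n/(128p^2)$ and $\beta\varepsilon T\le n/(4p^2)$, then against Algorithm 2 every learner has expected regret at least $\varepsilon T/4$ relative to $u(v)$.*

### 4.2 Proof sketch of Theorem 2

Set $n=d-1$, write $w=(a,z)\in\mathbb R\times\mathbb R^n$, and consider
$$F(w)=a^{p-2}\|z\|^2 .$$
Its maximum $F^*$ on the sphere is attained on the *ridge* $a=a_*=\sqrt{1-2/p}$, $\|z\|=b_*=\sqrt{2/p}$. The condition $p\ge3$ is what makes $a_*>0$. We put large fluctuations in the coordinate $a$, so that observations on the ridge are noisy. Let $a_0=(F^*/2)^{1/(p-2)}$.

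**Corollary 6.** *Let $d\ge d_0$. Suppose that, for some $j\in[p]$, $\kappa,\varepsilon>0$ and $f_0\in\mathbb R$, the means on the sphere are*
$$f_v(w)=f_0+\kappa F(w)+\varepsilon\,(a/a_*)^{p-j}\big(\langle v,z\rangle/b_*\big)^j. \tag{2}$$
*Suppose that $\mathcal I(w)\le\alpha_0$ for all $w$, and $\mathcal I(w)\le\alpha_1$ when $|a|\ge a_0$. Then Algorithm 2 forces regret $\varepsilon T/4$ under either of the conditions*
$$\text{(i)}\ \ \alpha_0T\le cn,\qquad\qquad\text{(ii)}\ \ \alpha_1T\le cn\ \text{ and }\ \alpha_0\varepsilon T\le c\kappa n .$$

Rank-one gains can support a ridge of depth $\kappa\asymp1/d$, with $\alpha_0\asymp\varepsilon^2$. A learner that leaves the ridge needs $d/\varepsilon^2$ rounds to find $v$ and pays $1/d$ for each. Balancing $1/\varepsilon^2$ against $\varepsilon T$ gives $T^{2/3}$. A learner that stays on the ridge needs $d^{j+1}/\varepsilon^2$ rounds. Letting $j$ increase with the horizon extends the $T^{2/3}$ phase up to $T\approx d^{3p+3}$.

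## 5 Conclusion and perspectives

The agreement between linear bandits and rank-one Bandit PCA extends to every order for $T\lesssim d^3$. At longer horizons, orders one and two are the exceptions. Three questions remain open.

**Nonnegative gains of even order.** Theorem 3 determines the regret only for $T\le d^3$. Positivity makes our ridge shallower, and we do not know whether it improves the exponent $2/3$.

**Logarithmic factors.** The logarithms in Theorem 2 come only from truncating Gaussian gains. Those in Theorem 1 come from the noise levels and the potential. We have not tried to optimize either.

**Computation.** Maximizing a cubic form on the sphere is NP-hard [HL13]. It would be interesting to know what regret is attainable in polynomial time.

## Appendix A. Proof of the regret upper bound

### A.1 Reduction to a Bayesian game

Fix $\delta>0$. Restrict the learner to a finite $\delta$-net of the sphere, and let it use rewards only after rounding them to $\delta\mathbb Z$. There are finitely many deterministic learners of this kind.

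Each pair consisting of a comparator and a deterministic adversary gives a bounded vector of regrets, indexed by these learners. Apply the minimax theorem to the simplex of mixed learners and the convex hull of these vectors. It then suffices to bound the Bayesian regret under every finitely supported prior on such pairs. Randomized adversaries are covered by averaging.

Fix such a prior, and run Algorithm 1 with its actions rounded to the net. This is a mixture of the deterministic learners above. Let $O_t$ consist of the learner's random draws and its rounded reward $\tilde\ell_t$ in round $t$. The history is $(O_s)_{s<t}$.

Admissible forms are $C$-Lipschitz on the ball by (F5). Hence the actual and rounded rewards are within $C\delta$ of the reward of the unrounded action. Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, for fixed $d,r,T$, uniformly in the prior and the history.

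### A.2 Proof of Lemma 4

If $r\ge d$, the cost is at most $2\gamma\le\eta$. Suppose that $r<d$.

The matrix $K$ is an average of matrices of nuclear norm one, so $\operatorname{tr}N\le1$. Therefore
$$\operatorname{tr}A^{-1}=d+(d/\eta)\operatorname{tr}N\le2d/\eta .$$
Since $0\preceq B\preceq I$, we have $\|Bu\|^p\le\|Bu\|^2\le u^\top Bu$, and so $\gamma'\ge\operatorname{tr}(AW)$. By Cauchy–Schwarz,
$$\omega^2=\langle A^{1/2}W^{1/2},A^{-1/2}\rangle^2\le\operatorname{tr}(AW)\operatorname{tr}A^{-1}\le2d\gamma'/\eta .$$
Thus $\gamma\le\gamma'$. The algorithm is well defined and explores with probability $(\gamma/\gamma')\gamma'=\gamma$.

For a unit vector $x$,
$$\langle u,x\rangle^p-\langle Bu,x\rangle^p=\langle u,Ax\rangle\sum_{i=0}^{p-1}\langle u,x\rangle^i\langle u,Bx\rangle^{p-1-i}.$$
The expectation under $q$ of each of the $p$ terms has the form $x^\top AKy$ with $\|y\|\le1$. Moreover, $\|AK\|_{\rm op}=\|AN\|_{\rm op}\le\eta/d$. Decomposing $G$ into rank-one tensors gives
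$$|\mathbb E_qG(u)-\mathbb E_qG(Bu)|\le p\eta r/d .$$
For uniform $\theta\in S^{d-1}$, we have $\mathbb E|\langle\theta,x\rangle|^p\le1/d$, so $|\mathbb EG(\theta)|\le r/d$. By homogeneity,
$$\mathbb E_\pi G=(1-\gamma/\gamma')\,\mathbb E_qG(u)+(\gamma/\gamma')\,\mathbb E_qG(Bu)+\gamma\,\mathbb EG(\theta).$$
The claim follows because $\gamma\le\eta$. ∎

### A.3 Estimation from exploration rounds

Let $g\sim\mathcal N(0,I_d)$. We first show that every admissible $G$ satisfies
$$\big(\mathbb EG(g)^2\big)^{1/2}\le Cr_2,\qquad \|G\|_F\le Cr_2. \tag{3}$$
The triangle inequality bounds the $L^2$ norm by $Cr$. The inequality $|G(g)|\le\|g\|^p$ bounds it by $Cd^{p/2}$. If $p$ is odd, then $\mathbb EG(g)=0$, and the Poincaré inequality gives
$$\mathbb EG(g)^2\le\mathbb E\|\nabla G(g)\|^2\le C\,\mathbb E\|g\|^{2p-2}\le Cd^{p-1}.$$
This proves the first bound. The second follows from (F1) and Cauchy–Schwarz.

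Let $Z_1,Z_2,\dots$ be standard Gaussian vectors independent of the game. For the analysis only, define
$$Y_k=(u+Z_i)_{i\le2^k}\quad(k\ge0),\qquad J_{t,k}=I_t(u;Y_k),\qquad \iota_{t,k}=I_t(Y_k;O_t),$$
and let $Y_{-1}$ be empty. Write $\gamma_t,\omega_t$ for the values of $\gamma,\omega$ in round $t$.

**Lemma 7.** $\ \big(\mathbb E_t\|\mathbb E_t[G_t\mid Y_k]-\bar G_t\|_F^2\big)^{1/2}\le Cr_2\sqrt{\iota_{t,k}/\gamma_t}+o(1).$

*Proof.* Condition on the history and on the event that round $t$ explores. Given the history, this event and $g$ are independent of $(G_t,Y_k)$. Let $Q$ be the law of $(g,\tilde\ell_t)$, and let $Q_y$ be its law given $Y_k=y$. The chain rule gives
$$\iota_{t,k}\ge\gamma_t\,\mathbb E_t\,\mathrm{KL}(Q_{Y_k}\|Q).$$

For a symmetric tensor $S$ with $\|S\|_F=1$, consider the statistic
$$\phi_S=\tilde\ell_t\,\|g\|^p\,\langle \mathrm{He}_p(g),S\rangle/p!\,.$$
Here $\tilde\ell_t\|g\|^p$ is within $C\delta\|g\|^p$ of $G_t(g)$. Conditionally on $G_t$ and $Y_k$, (F1) shows that $\phi_S$ has mean $\langle G_t,S\rangle+o(1)$. By Cauchy–Schwarz, hypercontractivity and (3), its second moment is at most $Cr_2^2$ for small $\delta$.

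This moment bound therefore holds under both $Q_y$ and $Q$, and (F2) gives
$$\big|\langle\mathbb E_t[G_t\mid Y_k=y]-\bar G_t,S\rangle\big|\le Cr_2\sqrt{\mathrm{KL}(Q_y\|Q)}+o(1).$$
Take the supremum over $S$, and then the $L^2$ norm in $y$. ∎

### A.4 Chaining

Let $M_k=\mathbb E_t[u^{\otimes p}\mid Y_k]$ and $R_k=\mathbb E_t\|u^{\otimes p}-M_k\|_F^2$.

**Lemma 8.** *For all $k\ge0$:*

1. *$R_{k-1}(1+J_{t,k})\le3p\,\omega_t^2$ and $R_k\le pd\,2^{-k}$.*
2. *$\displaystyle\mathbb E\sum_{t\le T}\frac{\iota_{t,k}}{1+J_{t,k}}\le\log(1+2^{k-1})$.*

*Proof.* For unit vectors $u,u'$,
$$\|u^{\otimes p}-u'^{\otimes p}\|_F^2=2(1-\langle u,u'\rangle^p)\le p\|u-u'\|^2 .$$
Taking $u'$ to be a conditionally independent copy of $u$ given $Y_k$ yields $R_k\le p\,\mathbb E_t\|u-\mathbb E_t[u\mid Y_k]\|^2$.

Let $\lambda_i$ be the eigenvalues of $\mathbb E_t[uu^\top]$. The average of the $2^k$ observations is sufficient for $u$. The best linear estimator and the Gaussian maximum-entropy bound give, respectively,
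$$R_k\le p\sum_i\frac{\lambda_i}{1+2^k\lambda_i},\qquad J_{t,k}\le\frac12\sum_i\log(1+2^k\lambda_i). \tag{4}$$
In particular, $R_k\le pd2^{-k}$. Now use $1+x\ge2\sqrt x$, $\log(1+x)\le\sqrt x$, and $R_{-1}\le1\le\omega_t$. These give
$$R_{k-1}\le p\,2^{-(k-1)/2}\omega_t,\qquad 1+J_{t,k}\le\tfrac32\,2^{k/2}\omega_t ,$$
which proves the first claim.

Given $u$ and the history, $Y_k$ is independent of $O_t$. Expanding $I_t(Y_k;u,O_t)$ in two ways shows that $\iota_{t,k}=J_{t,k}-\mathbb E_tJ_{t+1,k}$. By concavity of the logarithm,
$$\frac{\iota_{t,k}}{1+J_{t,k}}\le\log(1+J_{t,k})-\mathbb E_t\log(1+J_{t+1,k}).$$
This telescopes in expectation, and $J_{1,k}\le2^{k-1}$ by (4). ∎

### A.5 Proof of Theorem 1

Set $L=\lceil\log_2T\rceil$ and write
$$u^{\otimes p}=M_{-1}+\sum_{k=0}^L(M_k-M_{k-1})+(u^{\otimes p}-M_L).$$
Substitute this into the second term of (1). The term $M_{-1}$ contributes zero. By (3) and Lemma 8, the last term contributes at most $Cr_2\sqrt{d/T}$.

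The increment $M_k-M_{k-1}$ is a function of $Y_k$, and its mean squared norm is at most $R_{k-1}$. By Cauchy–Schwarz and Lemmas 7 and 8,
$$\mathbb E_t\langle G_t-\bar G_t,M_k-M_{k-1}\rangle\le Cr_2\sqrt{\frac{\iota_{t,k}R_{k-1}}{\gamma_t}}+o(1)\le Cr_2\sqrt{\frac d\eta\cdot\frac{\iota_{t,k}}{1+J_{t,k}}}+o(1).$$
Sum over $t$, using Cauchy–Schwarz and the second part of Lemma 8, and then sum over $k$. Since $\bar G_t$ is admissible, Lemma 4 bounds the first term of (1). The Bayesian regret is thus at most
$$C\,\frac{\eta r_1T}{d}+Cr_2\sqrt{\frac{dT}{\eta}}\,\log^{3/2}(eT)+o(1).$$
Choosing $\eta=\min\{1,\ d\,(r_2/r_1)^{2/3}T^{-1/3}\}$ and $\delta$ small gives
$$\mathrm{Reg}_T\le C\big(r_2\sqrt{dT}+(r_1r_2^2T^2)^{1/3}\big)\log^{3/2}(eT).$$

The bound $2T$ is trivial. Finally, apply (F6) to the vectors $w^{\otimes p}$, where $w$ ranges over a $1/T$-net of size at most $(3T)^d$. This gives regret $C\sqrt{d^{p+1}T\log(eT)}$. The learner uses whichever of the three guarantees is smallest. ∎

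## Appendix B. Proof of the regret lower bound

### B.1 Proofs of Lemma 5 and Corollary 6

*Proof of Lemma 5.* Put $\Sigma=\mathbb E\sum_t\Delta(w_t)$. Given $H_{t-1}$, the action $w_t$ is independent of $(v,\tilde v_t,G_t)$. Hence, given $(H_{t-1},w_t)$, the vector $\tilde v_t$ is uniform and $v\to\tilde v_t\to\ell_t$ is a Markov chain. The chain rule, data processing and (C) give
$$I(v;H_T)\le\sum_t\mathbb E\,\mathcal I(w_t)\le\alpha T+\beta\Sigma .$$
We have $\mathbb E\,\mathrm{KL}(q_t\|\mathrm{Unif})=I(v;H_{t-1})\le I(v;H_T)$. By (F3) and Jensen's inequality,
$$\mathbb E[1-\langle v,\tilde v_t\rangle]\le\sqrt{2(\alpha T+\beta\Sigma)/n}.$$
Apply (A) to the learner and (B) to the comparator. The regret is at least
$$\Sigma+\frac{\varepsilon T}2-p\varepsilon T\sqrt{\frac{2\alpha T}n}-p\varepsilon T\sqrt{\frac{2\beta\Sigma}n}.$$
The third term has magnitude at most $\varepsilon T/8$. The fourth has magnitude at most
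$$\Sigma+\frac{p^2\varepsilon^2T^2\beta}{2n}\le\Sigma+\frac{\varepsilon T}8 .$$
This leaves $\varepsilon T/4$. ∎

*Proof of Corollary 6.* Take $u(v)=(a_*,b_*v)$, $f^*=f_0+\kappa F^*$ and $\Delta=\kappa(F^*-F)$. By (F4), the last term of (2) averages to $O(\varepsilon/\sqrt n)$, so (A) holds for $d\ge d_0$. Condition (B) follows from $s^j\ge1-p(1-s)$ on $[-1,1]$.

Condition (C) holds with $(\alpha,\beta)=(\alpha_0,0)$, which gives (i). When $|a|<a_0$, we have $\Delta\ge\kappa F^*/2$. So (C) also holds with $(\alpha,\beta)=(\alpha_1,\,2\alpha_0/(\kappa F^*))$, which gives (ii). ∎

### B.2 Truncation

Our families have the form $G=\sum_{i\le r}\pm x_i^{\otimes p}$ with unbounded $x_i$. Define the *size* $\Lambda=\max\{\|G\|_{\rm op},\max_i\|x_i\|^p\}$. Each family will satisfy
$$P_v(\Lambda>Cs^p)\le e^{-s}\qquad(s\ge1,\ v\in\mathcal V). \tag{5}$$

**Lemma 9.** *Suppose that (5) holds and Algorithm 2 forces regret $\varepsilon T/4$ on every learner, where $\varepsilon T\gtrsim1$. Then every learner has $\mathrm{Reg}_T\gtrsim\varepsilon T/\log^p(eT)$ against some rank-$r$ adversary. Nonnegativity of the gains is preserved.*

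*Proof.* Let $\Lambda_*=Cs^p$ with $s=C'\log(eT)$. Given a learner for the bounded game, run it against Algorithm 2 with the rewards divided by $\Lambda_*$ and clipped to $[-1,1]$.

The bounded adversary plays $G_t/\Lambda_*$ until the first round in which the size exceeds $\Lambda_*$. From that round on it plays zero. The two games coincide outside an event $\mathcal B$ of probability at most $Te^{-s}$. By (5) and Cauchy–Schwarz, the expected regret in the bounded game is at least
$$\frac1{\Lambda_*}\Big(\frac{\varepsilon T}4-2\sum_t\mathbb E[\Lambda_t\mathbf 1_{\mathcal B}]\Big)\ge\frac1{\Lambda_*}\Big(\frac{\varepsilon T}4-CT\sqrt{Te^{-s}}\Big).$$
For large $C'$, this is at least $\varepsilon T/(8\Lambda_*)$. Some fixed value of $v$ attains at least this average. It specifies an adaptive adversary and a fixed comparator $u(v)$. ∎

### B.3 Large rank

Suppose that $r\ge r_0$, where $r_0$ is a large constant depending on $p$. Put $n=d-1$, $h=\lfloor p/2\rfloor$, and
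$$m=\min\{n,\lfloor r/2^{p+2}\rfloor\},\qquad k=\min\{n,\lfloor(r/2^{p+2})^{1/h}\rfloor\}.$$
Then $m\asymp r_1$, $k^h\asymp r_2$ and $k\ge8h$.

Draw $g_0,\dots,g_n\sim\mathcal N(0,I_n/n)$ and $\xi,\xi'\sim\mathcal N(0,1)$ independently. Let $Q_l(z)=\sum_{i=1}^l\langle g_i,z\rangle^2$. Set $\zeta=\xi'$ for even $p$, and $\zeta=\langle g_0,z\rangle$ for odd $p$. For $\varepsilon\le b_*^p$, let $P_v$ be the law of
$$G(w)=\varepsilon\big(\langle v,z\rangle/b_*\big)^p+a^{p-2}Q_m(z)+\xi a^p+\zeta\,Q_k(z)^h .$$

By (F5), this is a sum of at most $2+2^p(m+k^h)\le r$ signed $p$-th powers. Its size is at most $C\Gamma^{2p}$, where
$$\Gamma=1+|\xi|+|\xi'|+\|[g_0,\dots,g_n]\|_{\rm op}.$$
The standard Gaussian matrix bound $\mathbb P(\Gamma>C\sqrt s)\le e^{-s}$ gives (5). The mean has the form (2), with $j=p$ and $\kappa=m/n$.

To bound $\mathcal I(w)$, reveal $g_1,\dots,g_n$, which are independent of $v$. The reward is then the first term of $G(w)$, plus a known quantity, plus a centered Gaussian of variance
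$$V=a^{2p}+\|z\|^{2p}n^{-p}(\chi_k^2)^{2h},\qquad \chi^2_k=nQ_k(z)/\|z\|^2 .$$
(If $z=0$, the information is zero.) The variable $\chi^2_k$ is chi-squared with $k$ degrees of freedom, so
$$\mathbb E(\chi_k^2)^{-2h}=\prod_{i=1}^{2h}(k-2i)^{-1}\le(2/k)^{2h}.$$
By (F2) and (F4),
$$\mathcal I(w)\lesssim\varepsilon^2\,\mathbb E\langle v,z\rangle^{2p}\;\mathbb E[1/V]\lesssim\varepsilon^2\min\{n^{-p}a^{-2p},\ r_2^{-2}\}.$$
Thus we may take $\alpha_0\asymp\varepsilon^2/r_2^2$ and $\alpha_1\asymp\varepsilon^2/d^p$. The two parts of Corollary 6 allow, respectively,
$$\varepsilon T\asymp\min\{T,\ r_2\sqrt{dT}\},\qquad \varepsilon T\asymp\min\{T,\ (r_1r_2^2T^2)^{1/3},\ \sqrt{d^{p+1}T}\}.$$
The larger of these is at least $c\Psi(d,r,T)$.

### B.4 Rank one, short horizons

Take $n=d$, $u(v)=v$ and $G=x^{\otimes p}$, where $x=bv+2g$. Here $b\sim\mathrm{Bernoulli}(\varepsilon)$ and $g\sim\mathcal N(0,I_d/d)$ are independent. Condition (5) holds.

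Let $\phi(s)=\mathbb E(s+2Z/\sqrt d)^p$ for a standard normal $Z$. Then $|\phi(s)-s^p|\le C_1/d$ on $[-1,1]$, and
$$f_v(w)=(1-\varepsilon)\phi(0)+\varepsilon\,\phi(\langle v,w\rangle).$$
For $d\ge d_0$, conditions (A) and (B) hold with $\Delta=0$ and $f^*=(1-\varepsilon)\phi(0)-C_1\varepsilon/d$.

The reward is a function of $\sqrt d\langle x,w\rangle/2$. This variable has law $(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(\mu,1)$, with $\mu=\sqrt d\langle v,w\rangle/2$. Its $\chi^2$-divergence from $\mathcal N(0,1)$ is $\varepsilon^2(e^{\mu^2}-1)$. Hence $\mathcal I(w)\le\varepsilon^2$ by (F2) and (F4), and Lemma 5 allows
$$\varepsilon T\asymp\min\{T,\sqrt{dT}\}. \tag{6}$$
This family uses only plus signs.

### B.5 Rank one, long horizons

We hide the signal by matching Gaussian moments, a technique familiar from statistical query lower bounds [DKS17]. Let $n=d-1$ and $j\in[p]$. Write $e=(1,0)$, $\hat v=(0,v)$ and $D=\operatorname{diag}(1,n^{-1/2}I_n)$.

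**The signal gain.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Let $\psi_v$ be the centered Gaussian density with covariance $I-\frac12(ee^\top+\hat v\hat v^\top)$. Define
$$\mu_v=(-1)^p\,\partial_e^{\,p-j}\,\partial_{\hat v}^{\,j}\,\psi_v .$$
The ratio $\mu_v/\varphi$ is a fixed polynomial in the two coordinates $(s,s')$ along $e,\hat v$, multiplied by $e^{-(s^2+s'^2)/2}$. It is therefore bounded by $C$. Also $\int\mu_v=0$. So for $0<\theta\le c$, the function $\varphi+\theta\mu_v$ is a probability density bounded by $2\varphi$.

The *signal gain* is $(DX)^{\otimes p}$, with $X$ drawn from this density. Write $\nu_l$ for the $l$-th moment of a standard normal variable. Integrating by parts $p$ times, the mean reward is
$$\nu_p\|Dw\|^p+\theta\,p!\,n^{-j/2}a^{p-j}\langle v,z\rangle^j. \tag{7}$$

Put $y=Dw/\|Dw\|$. The reward is a function of $\langle X,y\rangle$, whose density is
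$$\varphi_1+(-1)^p\theta\,\langle y,e\rangle^{p-j}\langle y,\hat v\rangle^j\,\varphi_\tau^{(p)},\qquad \tau=1-\tfrac12\big(\langle y,e\rangle^2+\langle y,\hat v\rangle^2\big)\in[\tfrac12,1].$$
Here $\varphi_\tau$ is the $\mathcal N(0,\tau)$ density. The formula holds because projecting onto $y$ turns $\partial_e$ into $\langle y,e\rangle$ times the ordinary derivative, and likewise for $\partial_{\hat v}$.

For $\tau\in[\frac12,1]$, we have $\int(\varphi_\tau^{(p)})^2/\varphi_1\le C$. Also $\langle y,\hat v\rangle^2=\langle v,z\rangle^2/(na^2+\|z\|^2)$. By (F2) and (F4), the information in a signal reward is at most
$$C\theta^2\,\mathbb E\langle y,\hat v\rangle^{2j}\le C\theta^2n^{-j}\min\{1,(na^2)^{-j}\}. \tag{8}$$

**Adding the ridge.** Let $P_v$ choose uniformly among three rank-one gains:

1. The signal gain.
2. The gain $-(DX)^{\otimes p}$ with $X\sim\varphi$.
3. The gain $s_1\cdots s_p(\sum_is_iy_i)^{\otimes p}$. Here the $s_i$ are independent uniform signs, $y_1=\dots=y_{p-2}=e$, and $y_{p-1}=y_p=(0,g)$ with $g\sim\mathcal N(0,I_n/n)$.

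Condition (5) holds. The second gain cancels the first term of (7). By (F5), the third has mean $p!\,F/n$. Thus (2) holds with $\kappa\asymp1/d$ and $\varepsilon\asymp\theta n^{-j/2}$, and every $\varepsilon\le cn^{-j/2}$ is available.

Revealing the type of gain and using (8), we may take $\alpha_0\asymp\varepsilon^2$ and $\alpha_1\asymp\varepsilon^2n^{-j}$. Corollary 6(ii) then applies whenever
$$\varepsilon\le cn^{-j/2},\qquad \varepsilon^2T\le cn^{j+1},\qquad \varepsilon^3T\le c .$$

For $T\ge n^3$, choose the largest $j\le p$ with $n^{3j}\le T$. Then $T^{-1/3}\le n^{-j}$. If $j<p$, we also have $T^{1/3}\le n^{j+1}$. All three conditions therefore hold for a choice of $\varepsilon$ with
$$\varepsilon T\asymp\min\{T^{2/3},\sqrt{d^{p+1}T}\}. \tag{9}$$

### B.6 Completing the proofs of Theorems 2 and 3

*Proof of Theorem 2.* For $r\ge r_0$, combine Section B.3 with Lemma 9. For $r<r_0$, we have $\Psi(d,r,T)\asymp\Psi(d,1,T)$, so rank-one gains suffice. If $T<n^3$, then $T^{2/3}\le\sqrt{dT}$ and we use (6). Otherwise we use (9). Lemma 9 completes both cases. ∎

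*Proof of Theorem 3.* The first statement follows from Theorem 1, (6) and Lemma 9. For the second, we build the ridge from nonnegative gains.

Let $\psi$ be the $\mathcal N(0,I-ee^\top/2)$ density. For $l=2,4,\dots,p$, the function $\partial_e^l\psi$ integrates to zero and is bounded in absolute value by $C\varphi$. For unit $w$, integration by parts gives
$$B_l(a):=\int\langle X,w\rangle^p\,\partial_e^l\psi(X)\,dX=\frac{p!\,\nu_{p-l}}{(p-l)!}\,a^l(1-a^2/2)^{(p-l)/2}.$$
Since $B_l$ vanishes to order exactly $l$ at zero, $1,B_2,\dots,B_p$ form a basis of the even polynomials of degree at most $p$. This basis does not depend on $d$.

On the sphere, $F(w)-\nu_p\|Dw\|^p$ is such a polynomial in $a$, with bounded coefficients. It therefore equals $c_0+\sum_lc_lB_l(a)$ with $|c_l|\le C$.

Let $\rho=c'n^{-p/2}$ for a small constant $c'$. With probability $\rho$, play the signal gain with $j=p$. Otherwise play $(X/\sqrt n)^{\otimes p}$, where $X$ has density
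$$\varphi+\frac{c'}{1-\rho}\sum_lc_l\,\partial_e^l\psi .$$
For small $c'$, this density lies between $0$ and $2\varphi$. All gains are nonnegative and (5) holds. By (7), the mean has the form (2) with $\kappa=\rho$ and $\varepsilon\asymp\rho\theta n^{-p/2}$.

Only signal rounds carry information. By (8), we may take $\alpha_0\asymp\varepsilon^2/\rho$ and $\alpha_1\asymp\varepsilon^2/(\rho n^p)$. Corollary 6(ii) applies whenever
$$\varepsilon\le cn^{-p},\qquad \varepsilon^2T\le cn^{p/2+1},\qquad \varepsilon^3T\le cn^{1-p}.$$
For $T\ge d^{7p/2+1}$, a small constant multiple of $\sqrt{n^{p/2+1}/T}$ satisfies all three conditions. Apply Lemma 9. ∎

## Appendix C. Standard inequalities

**(F1) Gaussian polynomials** [Jan97]. Let $\mathrm{He}_p=(-1)^p\nabla^p\varphi/\varphi$ and $g\sim\mathcal N(0,I_d)$. For symmetric $p$-tensors $G,S$,
$$\mathbb E[G(g)\langle \mathrm{He}_p(g),S\rangle]=p!\,\langle G,S\rangle,\qquad \mathbb E\langle \mathrm{He}_p(g),S\rangle^2=p!\,\|S\|_F^2 .$$
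Every polynomial $f$ of degree at most $p$ satisfies $\|f(g)\|_{L^4}\le3^{p/2}\|f(g)\|_{L^2}$ and $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$.

**(F2) Divergences.** For any reference law $Q$,
$$I(v;Y)\le\mathbb E_v\mathrm{KL}(P_{Y|v}\|Q)\le\mathbb E_v\chi^2(P_{Y|v}\|Q).$$
Cauchy–Schwarz and the inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ give
$$(\mathbb E_P\phi-\mathbb E_Q\phi)^2\le2(\mathbb E_P\phi^2+\mathbb E_Q\phi^2)\,\mathrm{KL}(P\|Q).$$

**(F3) Marton's inequality** [Mar86]. Any law $q$ on the $n$-dimensional discrete cube can be coupled with the uniform law so that the expected Hamming distance is at most $\sqrt{n\,\mathrm{KL}(q\|\mathrm{Unif})/2}$. On $\mathcal V$, this reads
$$\mathbb E[1-\langle v,\tilde v\rangle]\le\sqrt{2\,\mathrm{KL}(q\|\mathrm{Unif})/n}.$$

**(F4) Rademacher sums.** For uniform $v\in\mathcal V$ and unit $z$, the variable $\sqrt n\langle v,z\rangle$ is $1$-subgaussian. Hence $\mathbb E|\langle v,z\rangle|^l\le Cn^{-l/2}$ for $l\le2p$, and $\mathbb E\exp(n\langle v,z\rangle^2/4)\le\sqrt2$.

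**(F5) Polarization.** For independent uniform signs $s_1,\dots,s_p$,
$$\mathbb E\Big[s_1\cdots s_p\Big(\sum_is_iy_i\Big)^{\otimes p}\Big]=\sum_{\sigma\in\mathfrak S_p}y_{\sigma(1)}\otimes\dots\otimes y_{\sigma(p)}.$$
Thus a product of $p$ linear forms is a sum of $2^p$ signed $p$-th powers, of vectors of norm at most $C\max_i\|y_i\|$. It also follows that $\|\nabla G(w)\|\le C\|G\|_{\rm op}\|w\|^{p-1}$.

**(F6) Finite linear bandits** [BCK12]. With $N$ actions in dimension $D$ and rewards in $[-1,1]$, exponential weights with John's exploration has pseudo-regret at most $2\sqrt{3DT\log N}$.
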